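\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cqfd}{\hfill$\blacksquare$}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{\sc Remark}[section]

\begin{document}

\title{Exact and rate-optimal tests for a change in the link between two distributions with panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two processes are observed on $N$ subjects at $n$ dates, and we test whether one increasing transformation links their marginal distributions at all dates. Boutahar, Ghattas and Pommeret stated a Kolmogorov limit for a CUSUM statistic when $n=o(N)$ and the densities are bounded below. We show that this limit is incorrect and replace it by a finite-sample result. If the two processes have the same serial dependence, a rank CUSUM test has an exactly uniform $p$-value for all $n$, all $N$ and all continuous marginals, and it attains the minimax detection rate. A second test keeps its level under arbitrary dependence. Its detection rate contains an extra term $1/N$, which we prove to be unavoidable.

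\textbf{keywords} panel data, CUSUM, ranks, randomization test, minimax testing
\end{abstract}

\section{Introduction}

Two groups followed over time often give measurements on different scales. Before a single calibration curve is used to pass from one scale to the other, one should check that this curve does not move. Boutahar, Ghattas and Pommeret \cite{bgp} posed this problem for panel data, and related asymptotic tests are given in \cite{bgp13,bp}. With groups and periods exchanged, the hypothesis is the restriction behind the changes-in-changes model \cite{ai}. For two dates it is the equality of two ROC or P--P curves \cite{vb}, whose empirical process converges in $L^1$ only under absolute continuity \cite{bk}. It is also close to the equality of two copulas, for which the tests of \cite{seo,bg} are justified asymptotically. For a single panel, \cite{bbr} tests whether the marginals themselves are constant, with exact level when the dates are exchangeable.

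We observe i.i.d.\ pairs $(X_i,Y_i)$, $1\le i\le N$, of vectors $X_i=(X_{i,t})_{t\le n}$ and $Y_i=(Y_{i,t})_{t\le n}$, with $n\ge2$. Independent panels of sizes $N_x,N_y$ are covered by taking $N=\min(N_x,N_y)$. Our only standing assumption is that the distribution functions $F_t$ of $X_t$ and $G_t$ of $Y_t$ are continuous. They may vary arbitrarily with $t$. The problem is to test
\[
H_0:\ \text{there is a nondecreasing $h$ such that } X_t\overset{d}{=}h(Y_t)\text{ for all }t
\]
against its negation. The function $h$ may be infinite on a set that the $Y_t$ do not charge.

The statistic of \cite{bgp} uses $\widehat h_t(x)=X_{(N\widehat G_t(x)),t}$, where $X_{(i),t}$ are the order statistics and $\widehat G_t$ is the empirical version of $G_t$. If $\bar h(x)$ and $\widehat\sigma_n^2(x)$ are the mean and variance of these $n$ values, it is
\[
S_n(w)=\int w(x)A_n(x)\,dx,\qquad
A_n(x)=\max_{k\le n}\frac{\big|\sum_{t\le k}(\widehat h_t(x)-\bar h(x))\big|}{\sqrt n\,\widehat\sigma_n(x)} .
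\]
Theorem 2.1 of \cite{bgp} states that $S_n(w)$ converges in law under $H_0$ to $B_\infty\int w$, where $B_\infty$ is the supremum norm of a Brownian bridge. It assumes densities bounded below, converging average variances and $n=o(N)$. Its proof also treats the two panels and the dates as independent. This limit is incorrect even for i.i.d.\ uniform data (Proposition \ref{old}). We therefore change the statistic, and prove the following.
\begin{itemize}
\item The null law of our $p$-value is known \emph{exactly}, with no condition on densities, variances or the growth of $n$ (Theorem \ref{main}). We only need a symmetry between the dependence structures of the two processes, which holds under the independence used in \cite{bgp}.
\item Without this symmetry, the statistic has a limit law and the test is asymptotically exact under regularity conditions, still with no relation between $n$ and $N$ (Theorem \ref{limit}).
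\item A second test has finite-sample level on the whole of $H_0$ (Theorem \ref{free}).
\item For dependence of range $d$, the minimax detection rate is $\sqrt{d/(nN)}$ with the symmetry and $\sqrt{d/(nN)}+1/N$ without it. The two tests attain these rates without knowing $d$ (Corollary \ref{rates}).
\end{itemize}
To our knowledge, neither a consistent exact test nor a minimax rate was available for this hypothesis.

Several tools are borrowed. Changing the signs of statistics computed on a few groups is the device of \cite{crs}, and our treatment of many groups follows \cite{hoe}. The scan weights are modelled on \cite{ds}, and the linearization on \cite{seg}. The second test looks for a qualitative interaction in the sense of \cite{gs}. The bound $1/N$ comes from a contamination argument in the style of \cite{bs}.

Section 2 defines the statistic and derives its distribution. Section 3 treats unrestricted dependence and optimality, and Section 4 concludes.

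\section{The test statistic}

A \emph{contrast} is a pair $c=(a,b)$ of vectors in $[0,\infty)^n$. For any vector $F$ of $n$ distribution functions, continuous or not, put $F_a=\sum_ta_tF_t$. Consider the planar path formed by the points
\begin{equation}\label{path}
\lambda\,(F_a,F_b)(x)+(1-\lambda)\,(F_a,F_b)(x-),\qquad x\in[-\infty,\infty],\ \lambda\in[0,1].
\end{equation}
Any two of its points are comparable in the coordinatewise order. For $0\le u\le\sum_t(a_t+b_t)$, exactly one of them has coordinate sum $u$. We call its first coordinate $\Pi_F(c,u)$. This is a P--P plot read along antidiagonals, as in the L\'evy distance. It is nondecreasing and $1$-Lipschitz in $u$.

Fix a finite family of contrasts, and let $\|\cdot\|$ be the supremum over its members and over $u$. Two families will be used.
\begin{itemize}
\item The \emph{CUSUM family}: $a=\one_{[1,k]}/n$ and $b=\one_{(k,n]}/n$, for $0\le k\le n$.
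\item The \emph{scan family}: $a$ and $b$ are both of the form $\one_I/\sqrt{|I|\log(en/|I|)}$, each with its own nonempty interval of dates $I$.
\end{itemize}
The departure from $H_0$ is measured by
\[
\Delta=\|D\|,\qquad D=\Pi_F-\Pi_G .
\]

Take $q\le N$ disjoint groups of $m=\lfloor N/q\rfloor$ subjects. Let $\widehat F^j,\widehat G^j$ be the vectors of empirical distribution functions of group $j$, and let $D_j=\Pi_{\widehat F^j}-\Pi_{\widehat G^j}$. For the $k$th CUSUM contrast and data without ties, $nm\,\Pi_{\widehat F^j}(c,r/(nm))$ counts how many of the $r$ smallest $X$-values of the group were recorded by date $k$. For $\varepsilon\in\{-1,1\}^q$ set
\[
T(\varepsilon)=\Big\|\frac1q\sum_{j=1}^q\varepsilon_jD_j\Big\|,\qquad T=T(1,\dots,1).
\]
The test statistic is $T$. With $\xi$ an independent uniform variable on $[0,1]$, its $p$-value and randomized $p$-value are
\[
\widehat p=\frac{\#\{\varepsilon:T(\varepsilon)\ge T\}}{2^q},\qquad
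\widetilde p=\frac{\#\{\varepsilon:T(\varepsilon)>T\}+\xi\,\#\{\varepsilon:T(\varepsilon)=T\}}{2^q}.
\]

To describe the power, let $\eta(F,F')$ be the largest of the numbers $\|F_a-F'_a\|_\infty$ and $\|F_b-F'_b\|_\infty$ over the family, and put
\[
e_j=\eta(\widehat F^j,F)+\eta(\widehat G^j,G),\qquad \rho_m^2=\E e_1^2 .
\]
The data have \emph{range} $d\in\{1,\dots,n\}$ if $(X_t)_{t\le k}$ is independent of $(X_t)_{t\ge k+d}$ for every $k$, and likewise for $Y$. Range $1$ is serial independence, and range $n$ is no restriction. The exact result uses one assumption.
\begin{itemize}
\item Assumption A. The vectors $U=(F_t(X_t))_{t\le n}$ and $V=(G_t(Y_t))_{t\le n}$ satisfy $(U,V)\overset d=(V,U)$.
\end{itemize}

\begin{remark}
Assumption A places no restriction on the marginals. It holds for independent panels with the same serial copula, which may be unknown and arbitrary, and in particular when all observations are independent. It also holds when $X_t=h_t(Y_t)$ with $h_t$ increasing. If the serial copulas agree and the pairing is arbitrary, it holds for the $\lfloor N/2\rfloor$ pairs $(X_{2i-1},Y_{2i})$.
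\end{remark}

\begin{theorem}\label{main}
Let $n\ge2$ and $N\ge q\ge2$, and take any finite family of contrasts.
\begin{enumerate}
\item[(i)] Under $H_0$ and Assumption A, $\widetilde p$ is uniform on $[0,1]$, and $P(\widehat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\item[(ii)] For every law with $\Delta>0$,
\[
P(\widehat p>2^{1-q})\le q^2\rho_m^2/\Delta^2 .
\]
For data of range $d$, this is at most $Cq^3d/(nN\Delta^2)$ for the CUSUM family and $Cq^3d/(N\Delta^2)$ for the scan family, where $C$ is an absolute constant. For both families, $\Delta>0$ if and only if $H_0$ fails.
\end{enumerate}
\end{theorem}

\begin{remark}
Six groups suffice at level $5\%$, so $N$ may stay equal to $6$ while $n\to\infty$. To interpret $\Delta$, suppose that the link is $h$ up to date $k$ and $h'$ afterwards. Suppose also that the $X_t$ have densities at least $f_0$ on an interval containing the values of $h$ and $h'$. Taking $x=(h(y)+h'(y))/2$ in (\ref{cross}) below gives, for the CUSUM family,
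\[
\Delta\ge \frac{f_0\min(k,n-k)}{2n}\,\sup_y|h(y)-h'(y)| .
\]
\end{remark}

For the limit law we use the CUSUM family, and let $n$, $N$ and the law of the data vary along a sequence. We interpolate in time through the contrasts $a_t=\omega_t(\tau)/n$, $b_t=1/n-a_t$, where $\omega_t(\tau)=\min\{1,(n\tau-t+1)_+\}$. Each $\Pi$ then becomes a continuous function of $(\tau,u)\in[0,1]^2$. It is linear in $\tau$ between the points $k/n$, so the norms are unchanged. Write $\bar F=n^{-1}\sum_tF_t$ and $\bar G=n^{-1}\sum_tG_t$. Assumption A is now replaced by the following.
\begin{itemize}
\item Assumption B. Either $\nu=1$ and the dependence within a subject is arbitrary, or $\nu=n$ and the strong mixing coefficients of $(X_t,Y_t)_{t\le n}$ are bounded by a fixed sequence $(\gamma_r)$ with $\sum_r r^5\gamma_r^{1/5}<\infty$.
\item Assumption C. The covariance function of
\[
\frac{\sqrt\nu}{n}\sum_{t=1}^n\omega_t(\tau)\big(\one_{\{\bar F(X_t)\le u\}}-\one_{\{\bar G(Y_t)\le u\}}\big)
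\]
converges pointwise to that of a centered Gaussian process $W(\tau,u)$.
\item Assumption D. The derivative $\partial_u\Pi_G$ exists on $[0,1]\times(0,1)$ and converges, uniformly on compact subsets, to a continuous function $g$.
\end{itemize}
Set $g=0$ for $u\in\{0,1\}$, and $Z(\tau,u)=W(\tau,u)-g(\tau,u)W(1,u)$.

\begin{theorem}\label{limit}
Let Assumptions B--D hold, with $q\ge1$ fixed, $qm/N\to1$ and $\nu N\to\infty$. Suppose that $\sqrt{\nu N}D\to\delta$ uniformly, so that $\delta=0$ under $H_0$. Then
\[
\sqrt{\nu N}\,T\overset d\longrightarrow\|Z+\delta\| .
\]
If $Z$ is not almost surely zero, the following also hold.
\begin{enumerate}
\item[(i)] Under $H_0$, $\widetilde p$ is asymptotically uniform on $[0,1]$.
\item[(ii)] Let $z_\alpha=\inf\{z:P(\|Z\|\ge z)<\alpha\}$. Then $\liminf P(\widehat p\le\alpha)\ge\beta_q$, where $\beta_q$ depends only on $q,\alpha,\delta$ and the law of $Z$, and
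\[
\liminf_{q\to\infty}\beta_q\ge P(\|Z+\delta\|>z_\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The last probability is the local power of the infeasible test that uses a single group and knows $z_\alpha$. Hence the loss due to grouping vanishes as $q$ grows.

Let $K$ be the centered Gaussian process with covariance $(\tau\wedge\tau'-\tau\tau')(u\wedge u'-uu')$, familiar from rank change-point tests \cite{ch}. Suppose that $H_0$ holds, all observations are independent, $G_t$ does not depend on $t$ and $n\to\infty$. Then Assumptions B--D hold with $\nu=n$ and $g=\tau$, and $\sqrt{nN/2}\,T\to\|K\|$ in law, for any sequence of multiples $N$ of $q$.
\end{remark}

The same process gives the true limit of $S_n(w)$. As printed, Assumption 3 of \cite{bgp} requires a positive limit for an average of variances that are $O(1/N)$, so it can hold only after rescaling by $N$. With that reading, the next example satisfies all the assumptions of \cite{bgp} when $n=o(N)$.

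\begin{proposition}\label{old}
Let all observations be independent and uniform on $[0,1]$, with the convention $X_{(0),t}=0$. Let $w$ be a bounded probability density supported in $[\epsilon,1-\epsilon]$, $\epsilon>0$. As $n,N\to\infty$,
\[
S_n(w)\overset d\longrightarrow S^*=\int w(x)A(x)\,dx,\qquad A(x)=\frac{\sup_\tau|K(\tau,x)|}{\sqrt{x(1-x)}},
\]
and ${\rm Var}\,S^*<{\rm Var}\,B_\infty$.
\end{proposition}

The proofs of the theorems rest on three lemmas. The letter $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{geom}
\begin{enumerate}
\item[(i)] For any vectors $F,F'$ of distribution functions, $\|\Pi_F-\Pi_{F'}\|\le\eta(F,F')$.
\item[(ii)] If $h$ is nondecreasing and every $h(Y_t)$ has a continuous law, then almost surely $\Pi_{\widehat G^j}$ is unchanged when each $Y_{i,t}$ is replaced by $h(Y_{i,t})$.
\item[(iii)] With the maximum taken over the contrasts, over $x,y\in[-\infty,\infty]$ and over $s=\pm1$,
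\begin{equation}\label{cross}
\Delta=\max\ \min\big\{s(F_a(x)-G_a(y)),\ s(G_b(y)-F_b(x))\big\}.
\end{equation}
\item[(iv)] $H_0$ implies $\Delta=0$. The converse holds for the CUSUM and scan families.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
(i) Let $(p,u-p)$ and $(p',u-p')$ lie on the paths of $F$ and $F'$, and write $\eta=\eta(F,F')$. Using the same $(x,\lambda)$ in (\ref{path}) for both paths, we find a point $(z_1,z_2)$ of the second path with $z_1\le p+\eta$ and $z_2\ge u-p-\eta$. If $p'>p+\eta$, then $p'>z_1$ and $u-p'<z_2$. Two points of the second path would then be incomparable, which is impossible. Exchanging $F$ and $F'$ completes the proof.

(ii) The function $h$ has countably many level sets containing more than one point. Each has probability zero under every $G_t$. Almost surely, $h$ therefore preserves all strict inequalities and all ties between observations. These determine the empirical path.

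(iii) Suppose that the minimum equals $\mu$ for some $(c,x,y)$ and $s=1$. Put $u=F_a(x)+F_b(x)$ and $p=\Pi_G(c,u)$. Since $(p,u-p)$ is comparable with $(G_a(y),G_b(y))$, either
\[
p\le G_a(y)\le F_a(x)-\mu\qquad\text{or}\qquad u-p\ge G_b(y)\ge F_b(x)+\mu .
\]
In both cases $D(c,u)=F_a(x)-p\ge\mu$. The case $s=-1$ is symmetric. Conversely, let $|D(c,u)|=\Delta$. By continuity there are $x,y$ with $F_a(x)+F_b(x)=G_a(y)+G_b(y)=u$. Both terms of the minimum then equal $sD(c,u)$.

(iv) Under $H_0$, let $x^*$ be the right endpoint of $\{y:h(y)\le x\}$. Then $F_t(x)=G_t(x^*)$ for all $t$. The differences $F_t(x)-G_t(y)$ are thus all nonnegative or all nonpositive, and (\ref{cross}) gives $\Delta=0$.

Conversely, let $\Delta=0$ for the CUSUM family. Taking differences in $k$ gives $F_t\circ\bar F^{-1}=G_t\circ\bar G^{-1}$ on $(0,1)$. The laws of the $\bar F(X_t)$ are continuous, because their average is uniform, and their distribution functions are $F_t\circ\bar F^{-1}$. Hence $\bar F(X_t)\overset d=\bar G(Y_t)$. Since $X_t=\bar F^{-1}(\bar F(X_t))$ almost surely, $H_0$ holds with $h=\bar F^{-1}\circ\bar G$. Finally, by (\ref{cross}), if $\Delta>0$ for the CUSUM family then $\Delta>0$ for the scan family.
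\cqfd

\begin{lemma}\label{noise}
For data of range $d$, we have $\rho_m\le32\sqrt{d/(nm)}$ for the CUSUM family and $\rho_m\le C\sqrt{d/m}$ for the scan family, with $C$ absolute.
\end{lemma}

\paragraph{Proof}
It suffices to treat $X$. For a set $I$ of dates put
\[
\Lambda_I=\max_k\sup_x\Big|\sum_{i\le m}\ \sum_{t\in I,\,t\le k}\big(\one_{\{X_{i,t}\le x\}}-F_t(x)\big)\Big| .
\]
Suppose first that the $m|I|$ observations are independent. The supremum over $x$ is a submartingale in $k$, so Doob's inequality removes the maximum over $k$ at the cost of a factor $2$ in $L^2$. Symmetrization costs another factor $2$. Given the observations, the symmetrized supremum is at most the maximal modulus of a simple random walk with $m|I|$ steps, whose $L^2$ norm is at most $2\sqrt{m|I|}$. Together with the bounded differences inequality, this gives
\[
\|\Lambda_I\|_{L^2}\le8\sqrt{m|I|},\qquad P\big(\Lambda_I>(8+z)\sqrt{m|I|}\big)\le e^{-2z^2}.
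\]
For range $d$, split $I$ into its residue classes modulo $d$. Each class consists of independent observations, and the square roots of the class sizes sum to at most $\sqrt{d|I|}$. The triangle inequality for the $L^2$ and sub-Gaussian norms yields, with $C_0$ absolute,
\[
\|\Lambda_I\|_{L^2}\le8\sqrt{md|I|},\qquad P\big(\Lambda_I>C_0z\sqrt{md|I|}\big)\le2e^{-z^2}.
\]
For the CUSUM family $\eta(\widehat F^1,F)\le2\Lambda_{[1,n]}/(nm)$, which proves the first claim.

For the scan family let $J=\lceil\log_2n\rceil$. An interval $I$ with $2^{j-1}<|I|\le2^j$, $0\le j\le J$, lies in one of the windows $I'=(r2^j,(r+2)2^j]\cap[1,n]$, $0\le r<2^{J-j}$. The centered sum over $I$ is at most $2\Lambda_{I'}$ in modulus, and $\log(en/|I|)\ge(1+J-j)/2$. A union bound over the windows gives, for $z\ge1$,
\[
P\big(\eta(\widehat F^1,F)>4\sqrt2\,C_0z\sqrt{d/m}\big)\le\sum_{i\ge0}2^{i+1}e^{-z^2(1+i)}\le8e^{-z^2}.
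\]
Integrating this tail proves the second claim.
\cqfd

\medskip
For $z=(\tau,u)\in[0,1]^2$ define
\[
H(z)=\frac1{nm}\sum_{i\le m}\sum_{t\le n}\omega_t(\tau)\one_{\{\bar F(X_{i,t})\le u\}},\qquad \mathcal E^X=H-\Pi_F ,
\]
and define $\mathcal E^Y$ in the same way. These processes are centered.

\begin{lemma}\label{chain}
Let Assumption B hold and put $M=\nu m$. For integers $0\le j\le\log_2M$,
\begin{equation}\label{mod}
\Big\|\sup_{|z-z'|_\infty\le2^{-j}}\sqrt M\,|\mathcal E^X(z)-\mathcal E^X(z')|\Big\|_{L^6}\le C2^{-j/15},
\end{equation}
and likewise for $\mathcal E^Y$, where $C$ depends only on $(\gamma_r)$. If Assumption C also holds and $M\to\infty$, then $W$ has a continuous version and $\sqrt M(\mathcal E^X-\mathcal E^Y)$ converges weakly to $W$ for the uniform norm.
\end{lemma}

\paragraph{Proof}
Write $H=M^{-1}\sum_{l\le M}f_l$. If $\nu=n$, the $f_l$ are the summands of $H$, listed subject after subject. If $\nu=1$, they are the averages over each subject. In both cases they are nondecreasing in $z$, take values in $[0,1]$, and have mixing coefficients at most $\gamma_r$. Here $\gamma_0=1$, and $\gamma_r=0$ for $r\ge1$ in the case $\nu=1$.

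Let $z\le z'$ be the ends of an edge of the grid of mesh $2^{-j}$. Put $\mu_l=\E(f_l(z')-f_l(z))$ and $\zeta_l=f_l(z')-f_l(z)-\mu_l$. Since $\Pi_F$ is $1$-Lipschitz in each argument, the average of the $\mu_l$ is at most $2^{-j}$. By concavity,
\[
\sum_l\mu_l^{4/5}\le\Theta:=M2^{-4j/5},\qquad\text{and }\Theta\ge1 .
\]
As in \cite{dl}, put $\Sigma_p=\sum_{l_1\le\dots\le l_p}|\E\zeta_{l_1}\cdots\zeta_{l_p}|$ and cut each product at the largest gap $r$ between consecutive indices. The covariance of the two factors is at most $4\gamma_r$ in modulus. It is also at most $2\E|\zeta_{l_1}|\le4\mu_{l_1}$, hence at most $4\gamma_r^{1/5}\mu_{l_1}^{4/5}$. At most $(r+1)^{p-1}$ tuples have given $l_1$ and $r$, and $\Sigma_1=0$. Therefore
\[
\Sigma_p\le\sum_{k=2}^{p-2}\Sigma_k\Sigma_{p-k}+C\Theta,\qquad 2\le p\le6,
\]
which gives $\E(\sum_l\zeta_l)^6\le6!\,\Sigma_6\le C\Theta^3$. The grid has at most $4^{j+1}$ edges. The largest increment of $\sqrt M\mathcal E^X$ along an edge thus has $L^6$ norm at most $C2^{j/3-2j/5}=C2^{-j/15}$.

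Let $J=\lfloor\log_2M\rfloor$, and let $z^-,z^+$ be the lower and upper roundings of a point $z$ on the grid of level $J$. By monotonicity,
\[
|\mathcal E^X(z)-\mathcal E^X(z^-)|\le|\mathcal E^X(z^+)-\mathcal E^X(z^-)|+2^{1-J},
\]
and $\sqrt M\,2^{1-J}\le C2^{-J/15}$. Lower roundings of one point at successive levels are joined by at most two edges of the finer grid. The level-$j$ lower roundings of two points at distance at most $2^{-j}$ are also joined by at most two edges. Summing over the levels $j,\dots,J$ proves (\ref{mod}).

This gives asymptotic equicontinuity, so only the finite-dimensional laws remain. A linear combination of values of the process is $M^{-1/2}$ times a sum of bounded centered mixing variables, and its variance converges by Assumption C. Cut the sum into alternating blocks of lengths $\lfloor M^{1/3}\rfloor$ and $\lfloor M^{1/6}\rfloor$. The short blocks and the final remainder contribute variance $O(M^{-1/6})$. The characteristic function of the sum of the long blocks factorizes up to an error $16M\gamma_{\lfloor M^{1/6}\rfloor}\to0$. Each normalized long block is $O(M^{-1/6})$, so Lindeberg's theorem applies.
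\cqfd

\paragraph{Proof of Theorem \ref{main}}
(i) Under $H_0$, the nondecreasing map $h\circ G_t^{-1}$ sends the uniform law to $F_t$. It therefore equals $F_t^{-1}$ almost everywhere. Hence $h(Y_t)=F_t^{-1}(V_t)$ and $X_t=F_t^{-1}(U_t)$ almost surely, and Assumption A gives
\[
(X,h(Y))\overset d=(h(Y),X).
\]
By Lemma \ref{geom}(ii), $D_j$ is unchanged if it is computed from the unobserved pairs $(X_i,h(Y_i))$. Exchanging the two members of all pairs in group $j$ turns $D_j$ into $-D_j$. Thus the $D_j$ are independent and symmetric.

Let $\sigma$ be uniform on $\{-1,1\}^q$ and independent of everything else. Then $(\sigma_jD_j)_j$ has the law of $(D_j)_j$, so $\widetilde p$ has the law of
\[
2^{-q}\big[\#\{\varepsilon:T(\varepsilon)>T(\sigma)\}+\xi\,\#\{\varepsilon:T(\varepsilon)=T(\sigma)\}\big].
\]
Given the data, this is the randomized probability integral transform of $-T(\sigma)$, so it is uniform. Also $\widehat p\ge\widetilde p$.

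(ii) By Lemma \ref{geom}(i), $\|D_j-D\|\le e_j$. With $\bar e=q^{-1}\sum_je_j$, we get
\[
T\ge\Delta-\bar e,\qquad T(\varepsilon)\le(1-2/q)\Delta+\bar e\quad\text{for }\varepsilon\ne\pm(1,\dots,1).
\]
Hence $\widehat p=2^{1-q}$ whenever $\bar e<\Delta/q$. Since $\E\bar e^2\le\rho_m^2$, Markov's inequality gives the first bound. The remaining statements follow from Lemma \ref{noise}, the inequality $m\ge N/(2q)$ and Lemma \ref{geom}(iv).
\cqfd

\paragraph{Proof of Theorem \ref{limit}}
By Lemma \ref{geom}(ii), $\Pi_{\widehat F^1}$ may be computed from the variables $\bar F(X_{i,t})$. For each $u$ choose $v,\lambda\in[0,1]$ with $u=\lambda H(1,v)+(1-\lambda)H(1,v-)$. Write $\mathcal E_\lambda(\tau,v)=\lambda\mathcal E^X(\tau,v)+(1-\lambda)\mathcal E^X(\tau,v-)$. Since $\Pi_F(1,v)=v$,
\[
u-v=\mathcal E_\lambda(1,v),\qquad \Pi_{\widehat F^1}(\tau,u)=\Pi_F(\tau,v)+\mathcal E_\lambda(\tau,v).
\]
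All remainders below are uniform in $(\tau,u)$. By (\ref{mod}), $u-v=O_P(M^{-1/2})$ and $\mathcal E_\lambda(\tau,v)=\mathcal E^X(\tau,u)+o_P(M^{-1/2})$. We claim that
\begin{equation}\label{lin}
\Pi_G(\tau,v)-\Pi_G(\tau,u)-g(\tau,u)(v-u)=o_P(M^{-1/2}).
\end{equation}
For $u\in[\epsilon,1-\epsilon]$ this follows from Assumption D and the mean value theorem. For the other $u$, since $0\le g\le1$, the left side is at most $2|v-u|\le2|\mathcal E^X(1,u)|+o_P(M^{-1/2})$ in modulus. Now $\mathcal E^X(1,0)=\mathcal E^X(1,1)=0$, so (\ref{mod}) proves the claim on letting $\epsilon\to0$.

Since $\sqrt MD$ converges uniformly to a continuous function, (\ref{lin}) also holds with $\Pi_F$ in place of $\Pi_G$. Thus
\[
(\Pi_{\widehat F^1}-\Pi_F)(\tau,u)=\mathcal E^X(\tau,u)-g(\tau,u)\mathcal E^X(1,u)+o_P(M^{-1/2}),
\]
and the same expansion holds for $Y$. By Lemma \ref{chain}, the processes $\sqrt M(D_j-D)$ converge jointly to independent copies $Z_j$ of $Z$. The process $Z$ is continuous, because $g$ is bounded and $W(1,\cdot)$ vanishes at $0$ and $1$. With $\bar\varepsilon=q^{-1}\sum_j\varepsilon_j$ we obtain, jointly in $\varepsilon$,
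\[
\sqrt{\nu N}\,T(\varepsilon)\overset d\longrightarrow T_\infty(\varepsilon)=\|Z_\varepsilon+\bar\varepsilon\delta\|,\qquad Z_\varepsilon=q^{-1/2}\sum_j\varepsilon_jZ_j\overset d=Z .
\]
This contains the first statement.

(i) The support of $Z$ in $C([0,1]^2)$ is a closed linear subspace. For $f$ in it, the function $r\mapsto P(\|f+Z\|\le r)$ is positive on $(0,\infty)$. It is log-concave, because Gaussian measures are log-concave \cite{bor}, and so it is continuous there. Also $\|Z\|>0$ almost surely. In particular $\|Z\|$ has a continuous law.

For $\varepsilon'\ne\pm\varepsilon$ we can write
\begin{equation}\label{reg}
Z_{\varepsilon'}=\varrho Z_\varepsilon+\sqrt{1-\varrho^2}\,Z',\qquad \varrho=q^{-1}\sum_j\varepsilon_j\varepsilon_j'\in(-1,1),
\end{equation}
where $Z'$ is a copy of $Z$ independent of $Z_\varepsilon$. Conditioning on $Z_\varepsilon$ shows that $P(\|Z_{\varepsilon'}\|=\|Z_\varepsilon\|)=0$. When $\delta=0$, the only ties in the limit are therefore between $\varepsilon$ and $-\varepsilon$, and these are also present before the limit. By the continuous mapping theorem, $\widetilde p$ converges in law to the randomized $p$-value of $(Z_j)_j$. This is uniform by the proof of Theorem \ref{main}(i).

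(ii) Put $Q_q(z)=2^{-q}\#\{\varepsilon:T_\infty(\varepsilon)\ge z\}$ and $\beta_q=P\{Q_q(T_\infty(1,\dots,1))\le\alpha\}$. The event $\widehat p\le\alpha$ says that at least $(1-\alpha)2^q$ of the strict inequalities $T(\varepsilon)<T$ hold. This is an open condition, so $\liminf P(\widehat p\le\alpha)\ge\beta_q$.

Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors. As $q\to\infty$, the numbers $\bar\varepsilon,\bar\varepsilon',\varrho$ tend to zero in probability. By (\ref{reg}), $(T_\infty(\varepsilon),T_\infty(\varepsilon'))$ converges in law to two independent copies of $\|Z\|$. Computing two moments gives $Q_q(z)\to P(\|Z\|\ge z)$ in probability. For $z>z_\alpha$ this limit is less than $\alpha$, so $\liminf_q\beta_q\ge P(\|Z+\delta\|\ge z)$. Now let $z\downarrow z_\alpha$.
\cqfd

\paragraph{Proof of Proposition \ref{old}}
Here $\widehat F_t,\widehat G_t$ use all $N$ subjects. Since $\widehat F_t(\widehat h_t(x))=\widehat G_t(x)$,
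\[
\chi_t(x):=\sqrt N(\widehat h_t(x)-x)=\sqrt N(\widehat G_t-{\rm id})(x)-\sqrt N(\widehat F_t-{\rm id})(\widehat h_t(x)).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, all moments of $\sup_x|\chi_t(x)|$ are bounded in $N$. By Donsker's theorem, $\chi_t$ converges weakly to $\sqrt2$ times a Brownian bridge. Its covariance therefore converges uniformly to $2(x\wedge x'-xx')$. The $\chi_t$ are i.i.d., and centering them does not change $A_n$. The invariance principle and the law of large numbers for triangular arrays show that the finite-dimensional laws of $A_n$ converge to those of $A$.

For $x\in[\epsilon,1-\epsilon]$ and large $n,N$, Chebyshev's inequality gives $P(N\widehat\sigma_n^2(x)<\epsilon(1-\epsilon))\le C/n$. On this event we use the Cauchy--Schwarz bound $A_n\le\sqrt n$, and off it Doob's inequality. This yields $\E A_n(x)^2\le C$. For each $L$, all moments of $\int w\,(A_n\wedge L)$ converge to those of $\int w\,(A\wedge L)$, by dominated convergence. The truncation errors have mean at most $C/L$. Hence $S_n(w)\to S^*$ in law.

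Each $A(x)$ has the law of $B_\infty$, so
\[
{\rm Var}\,B_\infty-{\rm Var}\,S^*=\frac12\iint w(x)w(x')\,\E(A(x)-A(x'))^2\,dx\,dx' .
\]
For $x\ne x'$, $K(\cdot,x')$ is a multiple of $K(\cdot,x)$ plus a nonzero multiple of an independent Brownian bridge. Hence $P(A(x')>A(x))>0$, and the integral is positive.
\cqfd

\section{Power study}

We now determine the smallest changes that can be detected, with and without Assumption A.

\paragraph{Alternatives.}
Fix integers $1\le L\le n/2$ and $1\le d\le n$. Let $R=\lfloor n/L\rfloor$ and $I_r=((r-1)L,rL]$ for $1\le r\le R$. Cut each $I_r$ into $\lceil L/d\rceil$ runs of at most $d$ consecutive dates, and let each remaining date be a run.

For $0<\theta\le1/2$, define the law $P_{r,\theta}$ as follows. The panels are independent. Each trajectory is constant on runs and independent across runs. All marginals are uniform on $[0,1]$, except that $X_t$ has density $1+\theta(2x-1)$ for $t\in I_r$. Let $P_0$ be the null law obtained for $\theta=0$. All these laws have range $d$, satisfy Assumption A, and have marginal densities at least $1/2$.

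Take $y=1/2$ and $x=1/2+\theta/8$. Then $F_t(x)-G_t(y)$ equals $\theta/8$ outside $I_r$, and equals $-\theta/8+\theta^3/64\le-\theta/10$ on $I_r$. By (\ref{cross}),
\begin{equation}\label{sep}
\begin{array}{ll}
\Delta\ge\theta/30&\text{for the CUSUM family, if $L=\lfloor n/2\rfloor$ and $r=1$},\\[1mm]
\Delta\ge\dfrac\theta{10}\sqrt{\dfrac{L}{\log(en/L)}}&\text{for the scan family, for all $L$ and $r$}.
\end{array}
\end{equation}

\paragraph{Splitting procedure.}
Formula (\ref{cross}) leads to a test that needs no assumption on the dependence. Let $N\ge4$ and take two groups of $m=\lfloor N/2\rfloor$ subjects. For $k\le n$, $x,y\in[-\infty,\infty]$ and $s=\pm1$, give subject $i$ the scores
\[
\zeta_{i,1}=\frac sn\sum_{t\le k}\big(\one_{\{X_{i,t}\le x\}}-\one_{\{Y_{i,t}\le y\}}\big),\qquad
\zeta_{i,2}=\frac sn\sum_{t>k}\big(\one_{\{Y_{i,t}\le y\}}-\one_{\{X_{i,t}\le x\}}\big).
\]
Choose $(k,x,y,s)$ to maximize the smaller of the two mean scores in the first group. For this choice, let $\bar\zeta_l$ and $v_l$ be the mean and the unbiased sample variance of score $l$ in the second group. With $\ell=\log(2/\alpha)$ and $r_m=14\ell/(3(m-1))$, reject $H_0$ if
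\[
\bar\zeta_l>\sqrt{2\ell v_l/m}+r_m\qquad\text{for both }l=1,2 .
\]

\begin{theorem}\label{free}
For all $n\ge2$ and $N\ge4$, this test rejects with probability at most $\alpha$ under every law satisfying $H_0$. With $\Delta$ and $\rho_m$ taken for the CUSUM family, its power against any law with $\Delta\ge2r_m$ is at least
\[
1-4(3+2\sqrt\ell)^2\rho_m^2/\Delta^2 .
\]
\end{theorem}

\paragraph{Proof}
We use Theorem 4 of \cite{mp}. For $m$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $v$, it states that the expectation exceeds the sample mean by more than $\sqrt{2\ell v/m}+7\ell/(3(m-1))$ with probability at most $\alpha$.

Condition on the first group, and let $\mu_1,\mu_2$ be the expectations of the chosen scores. Under $H_0$, Lemma \ref{geom}(iii)--(iv) gives $\mu_l\le0$ for some $l$. Applying the inequality to $(1-\zeta_{i,l})/2$ proves the first claim.

Uniformly in $(k,x,y,s)$, the mean scores of group $j$ are within $e_j$ of their expectations. By (\ref{cross}), $\mu_l\ge\Delta-2e_1$, and hence $\bar\zeta_l\ge\Delta-2e_1-e_2$, for both $l$. If $\Delta\ge2r_m$ and the test does not reject, then
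\[
\Delta/2\le2e_1+e_2+\sqrt{2\ell(v_1+v_2)/m}.
\]
Now $\E v_l/m=\E(\bar\zeta_l-\mu_l)^2\le\rho_m^2$. The right side thus has $L^2$ norm at most $(3+2\sqrt\ell)\rho_m$, and Markov's inequality concludes.
\cqfd

\paragraph{Powers.}
The next result bounds the power of every test.

\begin{theorem}\label{lower}
Let $0<\kappa\le1/2$, and consider any test, possibly randomized.
\begin{enumerate}
\item[(i)] Let $L=\lfloor n/2\rfloor$ and $\theta=\kappa\sqrt{d/(nN)}$. If the test has level $\alpha$ at $P_0$, its power at $P_{1,\theta}$ is at most $\alpha+\kappa$.
\item[(ii)] Let $d\le L\le n/2$ and suppose that $\theta=\kappa\sqrt{d\log(en/L)/(NL)}\le1/2$. If the test has level $\alpha$ at $P_0$, its power at some $P_{r,\theta}$ is at most $\alpha+\kappa$.
\item[(iii)] Let $d=1$ and $L=\lfloor n/2\rfloor$. If the test has level $\alpha$ on the whole of $H_0$, its power at $P_{1,\theta}$ is at most $\alpha(1+\theta)^N$, whatever $n$ is.
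\end{enumerate}
\end{theorem}

\paragraph{Proof}
Let $\mathcal L_r$ be the likelihood ratio of the sample under $P_{r,\theta}$ with respect to $P_0$. Under $P_0$ the $\mathcal L_r$ are independent, with mean one and
\[
\E\mathcal L_r^2=(1+\theta^2/3)^{N\lceil L/d\rceil}.
\]
The power against an alternative with likelihood ratio $\mathcal L$ is at most $\alpha+\frac12({\rm Var}\,\mathcal L)^{1/2}$.

(i) Here $\lceil L/d\rceil\le n/d$, so ${\rm Var}\,\mathcal L_1\le e^{\kappa^2/3}-1\le\kappa^2$.

(ii) Here $\lceil L/d\rceil\le2L/d$, and $\log(en/L)\le4\log R$ because $R\ge2$. Thus $\E\mathcal L_r^2\le R^{4\kappa^2}$. Since $4\kappa^2\le1$,
\[
{\rm Var}\Big(\frac1R\sum_r\mathcal L_r\Big)\le\frac{R^{4\kappa^2}-1}R\le4\kappa^2 .
\]
The average power over $r$ is therefore at most $\alpha+\kappa$.

(iii) Draw each subject independently from $P_{1,\theta}$ with probability $1/(1+\theta)$, and otherwise from the same construction with $\theta$ replaced by $-1$. All marginals of this mixture are uniform, so $H_0$ holds. With probability $(1+\theta)^{-N}$, all subjects come from $P_{1,\theta}$. Hence $\alpha$ is at least $(1+\theta)^{-N}$ times the power at $P_{1,\theta}$.
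\cqfd

\medskip
Fix $\alpha,\beta\in(0,1/2)$ and use the CUSUM family. The \emph{detection radius} is the infimum of the $r$ for which some level-$\alpha$ test has power at least $1-\beta$ against all laws of range $d$ with $\Delta\ge r$.

\begin{corollary}\label{rates}
Let $q=\max(4,\lceil1+\log_2(1/\alpha)\rceil)$. For all $N\ge q$, $n\ge2$ and $1\le d\le n$, the detection radius is, up to factors depending only on $\alpha$ and $\beta$,
\[
\begin{array}{ll}
\sqrt{d/(nN)}&\text{if the level is required under $H_0$ and Assumption A},\\[1mm]
\sqrt{d/(nN)}+1/N&\text{if the level is required on the whole of $H_0$}.
\end{array}
\]
These rates are attained by the tests of Theorems \ref{main} and \ref{free} respectively.
\end{corollary}

\paragraph{Proof}
The upper bounds follow from Theorem \ref{main}, since $2^{1-q}\le\alpha$, and from Theorem \ref{free} with Lemma \ref{noise}. For the lower bounds, choose $\kappa\le1/2$ so small that $\max(\alpha+\kappa,\alpha e^\kappa)<1-\beta$. Combine (\ref{sep}) with Theorem \ref{lower}(i), and with Theorem \ref{lower}(iii) for $\theta=\kappa/N$. The latter applies because a law of range $1$ also has range $d$.
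\cqfd

\begin{remark}
By Theorem \ref{main}(ii) and (\ref{sep}), the exact test with the scan family detects $P_{r,\theta}$ once $\theta$ exceeds a constant times $\sqrt{d\log(en/L)/(NL)}$. By Theorem \ref{lower}(ii), this is the best possible order for every duration $d\le L\le n/2$. The test uses neither $d$, $L$ nor the position of the change.
\end{remark}

\section{Concluding remarks}

The constancy of a monotone link can be tested exactly, and at the optimal rate, without densities and without any relation between the numbers of dates and subjects. Ranks computed within a group of subjects eliminate the unknown link, and changing the sign of a whole group preserves the null law.

A growth condition reappears only when the level must hold under arbitrary and unequal serial dependence. A test with this guarantee can reach the rate $(nN)^{-1/2}$ on serially independent data if and only if $n=O(N)$. In particular, Assumption A cannot be deleted from Theorem \ref{main}.

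Our optimality statements concern rates and not constants, and we have not studied the choice of $q$ numerically. Sharp constants, and optimal rates for weak changes scattered over many dates, remain open.

\end{document}
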